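\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Approximating the optimal Bayes regret of finite-horizon bandits\\ with independent arms, up to an additive $\sqrt T$ term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses the undiscounted Bayesian multiarmed bandit problem with horizon $T$, arbitrary independent priors, and finitely many reward values in $[0,1]$. For every $\varepsilon>0$ it gives a policy whose Bayes regret is at most $1+\varepsilon$ times the minimum, plus $C(\varepsilon)\sqrt T$. The constant depends neither on the priors nor on the number of arms. For fixed $\varepsilon$, the running time is polynomial in $T$ and in the size of the single-arm tables of posterior states. The optimal regret can thus be matched efficiently, to within any fixed factor above one, whenever it is of larger order than $\sqrt T$, a regime that arises when there are many arms. The policy opens with the classic finite-horizon index rule and closes with a search plan obtained by linear programming. The index rule is shown to be a near-optimal opening in the same sense, although using it to the end can raise the regret by more than a quarter. The constant $C(\varepsilon)$ is very large, and the additive term is not removed.
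\end{abstract}

\section{Introduction}
\label{s:intro}
The optimal policy for a finite-horizon Bayesian bandit solves a dynamic program whose size is exponential in the number of arms. This paper shows that its regret can be approximated arbitrarily well in polynomial time, up to an additive term that does not grow with the number of arms.

\subsection{Finite-horizon Bayesian bandits}
One of $M$ projects (arms) is played in each period $t=0,\ldots,T-1$. Project $m$ has an unknown reward distribution $F_m$, with mean $\mu_m$, and each of its plays yields an independent draw from $F_m$. Its \emph{state} $i$ records its posterior and its number of plays, and $R_m(i)$ is the posterior mean of $\mu_m$. We write $\bX(t)$ for the joint state and $m(t)$ for the project played at time $t$. Policies are nonanticipative and may be randomized. The following is assumed throughout.

\begin{assumption}
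\label{ass}
The $F_m$ are independent, with known and possibly different priors. Rewards take finitely many rational values in $[0,1]$. The input lists the states that each project can reach within $T$ plays, with their expected rewards, outcome probabilities and successors. These data are rational.
\end{assumption}

For Bernoulli projects with Beta priors, for example, the input has $O(MT^2)$ entries.

Put $\mu^*\triangleq\max_m\mu_m$ and $\Delta_m\triangleq\mu^*-\mu_m$. The \emph{Bayes regret} of policy $\pi$ over $d$ periods from joint state $\bi$ is
\[
\Reg^\pi(d,\bi)\triangleq\Ex_{\bi}^{\pi}\Big[\sum_{t=0}^{d-1}\Delta_{m(t)}\Big],
\]
and $\Reg^*(d,\bi)$ is its minimum over policies. We drop $\bi$ when it is the initial state. Note that $\Reg^\pi(T)-\Reg^*(T)$ is the expected reward that $\pi$ loses against an optimal policy.

\subsection{The index rule and the main result}
The standard heuristic for this problem uses the index of \citet{bjk56}, which \citet{nm11} calls the \emph{average productivity} (AP) index. For a single project in state $i$ with $d$ periods to go, it is
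\begin{equation}
\label{eq:index}
\lambda^*(d,i)\triangleq\max_{1\le\tau\le d}\frac{\Ex_i\big[\sum_{n=0}^{\tau-1}R(X(n))\big]}{\Ex_i[\tau]},
\end{equation}
where $\tau$ ranges over stopping times. The \emph{AP rule} plays a project of largest current index. \citet{nm11} computes all index values of an $n$-state project in $O(T^2n^3)$ arithmetic operations, and so makes the rule a tractable substitute for the optimal policy.

The AP rule can lose a fixed fraction of the optimal regret even for very long horizons (Proposition \ref{pro:example}). The main result is that this loss can be recovered by changing the rule after an initial stretch.

\begin{theorem}
\label{the:main}
For each $0<\varepsilon\le1$ there is a constant $C(\varepsilon)$ with the following property. For all $M$, $T$ and priors satisfying Assumption \ref{ass}, the randomized policy $\pi$ in Table \ref{tab:policy} satisfies
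\begin{equation}
\label{eq:main}
\Reg^\pi(T)\le(1+\varepsilon)\Reg^*(T)+C(\varepsilon)\sqrt T .
\end{equation}
Computing its decisions takes time at most $C(\varepsilon)$ times a fixed polynomial in the input size.
\end{theorem}

\begin{corollary}
\label{cor}
Fix $0<\varepsilon\le 1$. Under Assumption \ref{ass}:
\begin{itemize}
\item[\textup{(a)}] Along any sequence of instances with $\Reg^*(T)/\sqrt T\to\infty$, that policy has $\limsup\Reg^\pi(T)/\Reg^*(T)\le1+\varepsilon$.
\item[\textup{(b)}] There is a polynomial-time policy that loses at most $\varepsilon\sqrt{MT}$ against the optimal policy, for all $M$ and $T$. Here the degree of the polynomial may depend on $\varepsilon$.
\end{itemize}
\end{corollary}

For every prior, $\Reg^*(T)\le14\sqrt{MT}$ \citep{bl13}. Thus (\ref{eq:main}) is informative only when there are many projects, which is the case where dynamic programming is out of reach.

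For an instance of (a), take Bernoulli projects with a common Beta$(a,b)$ prior, where $b>1$, and let $T\to\infty$ with $M/\sqrt T\to\infty$. Put $k=\lfloor\min\{M,T^{b/(b+1)}\}/2\rfloor$, and label the projects in order of first use. With probability bounded away from zero, $\min_{m\le k}\Delta_m$ and $\sum_{m\le k}\Delta_m$ are at least of orders $k^{-1/b}$ and $k$. A policy either tries all the first $k$ projects or plays no others, so its regret is at least of order $k$, and $k/\sqrt T\to\infty$.

Section \ref{s:prev} reviews earlier approaches. Section \ref{s:open} shows that the AP rule is a near-optimal opening. Section \ref{s:close} constructs the closing policy. Section \ref{s:whole} combines the two, and Section \ref{s:concl} concludes.

\section{Previous approaches}
\label{s:prev}
\subsection{Index rules and regret analysis}
\citet{gc99} and \citet{k18} report that the AP rule is close to optimal in small two-armed instances. \citet{l16} bounds its frequentist regret for Gaussian projects. Policies attaining the leading constant of the optimal Bayes regret are known in special limits: a fixed number of exponential-family projects with a fixed smooth prior \citep{lai87}, and infinitely many projects with a common prior of specified form \citep{bp13,ch18}. Theorem \ref{the:main} allows the priors to differ, to be irregular, and to vary with $M$ and $T$. \citet{sv26} obtain an instance-by-instance guarantee for another objective: Thompson sampling makes at most twice the optimal expected number of mistakes.

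The next example shows that the AP rule itself does not satisfy (\ref{eq:main}) for small $\varepsilon$.

\begin{proposition}
\label{pro:example}
There are instances in which, for all large $T$, $\Reg^*(T)\le0.01\,T$ and the AP rule has regret at least $0.0127\,T$.
\end{proposition}
\begin{proof}
Let each project pay its mean exactly, this being $1$ with probability $p$ and $1-c$ otherwise. An untried project has index $1-c(1-p)/(1+(d-1)p)$. Take $T^2$ projects with $(p,c)=(2/T,1/34)$ and $T^2$ with $(p,c)=(100/T,1)$, so that $\Pb(\mu^*<1)\le e^{-2T}$. Trying the second kind until a success has regret at most $T/100$. Since $101/34<3$, the first kind has the larger index for every $d\le T$ when $T$ is large. The AP rule therefore tries the first kind until a success, and its regret is asymptotic to $T(1-e^{-2})/68$.
\end{proof}

\subsection{Approximation algorithms for the reward}
\citet{gkn09} and \citet{gm13} obtain constant fractions of the optimal reward, the latter a fraction $1/(2+\varepsilon)$. Such guarantees permit a loss linear in $T$, however small the optimal regret is. The same would be true of a fraction $1-\varepsilon$.

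Section \ref{s:close} borrows from approximation schemes for stochastic knapsack and probing. It uses the block-adaptive trees of \citet{bgk11}, and signatures and Poisson approximation as in \citet{ly13} and \citet{flx18}; see also \citet{ss21}. In those problems an item is used once. A bandit project can be suspended and resumed, and a policy can react to all its intermediate observations. Lemmas \ref{lma:upper} and \ref{lma:plan} deal with this difference. It is the opening, in Section \ref{s:open}, that turns the resulting additive guarantee into one for regret.

\section{The index rule as an opening}
\label{s:open}
\subsection{Preliminaries}
\begin{lemma}
\label{lma:basic}
\textup{(a)} $\Reg^*(d,\bi)$ is nondecreasing in $d$, and $\Reg^*(d,\bi)/d$ is nonincreasing.

\textup{(b)} Let $S(\bi)\triangleq\Ex_{\bi}[\mu^*]-\max_mR_m(i_m)$. Under any policy $\pi$,
\[
\Ex[\Reg^*(d,\bX(s))]\le\Reg^*(d)\quad\text{and}\quad s\,\Ex[S(\bX(s))]\le\Reg^\pi(s).
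\]
\end{lemma}
\begin{proof}
(a) The $\Delta_m$ are nonnegative. A $d$-period policy can be extended at the same average regret by repeating $m(t)$, for $t$ drawn uniformly from $\{0,\ldots,d-1\}$.

(b) A policy may ignore earlier observations. For $t<s$, conditioning on the history at time $s$ gives $\Ex[\mu_{m(t)}]\le\Ex[\max_mR_m(X_m(s))]$.
\end{proof}

For $z\in[0,1]$, an \emph{$(n,z)$-test} plays a project up to $n$ times, with rewards $Y_1,Y_2,\ldots$. It stops and \emph{fails} as soon as $\sum_k(Y_k-z)\le-\sqrt n$, and otherwise it \emph{passes}.

\begin{lemma}
\label{lma:test}
Let $\zeta$ be the length of the test. Conditionally on the reward distribution, with mean $\mu$,
\[
(z-\mu)\Ex[\zeta]\le\sqrt n+1\quad\text{and}\quad(\mu-z)^+\,\Pb(\mathrm{fail})\le1/\sqrt n .
\]
\end{lemma}
\begin{proof}
The first bound follows from Wald's identity. If $y=\mu-z>0$, Hoeffding's lemma makes $\exp(-8y\sum_k(Y_k-z))$ a supermartingale. Hence $\Pb(\mathrm{fail})\le e^{-8y\sqrt n}$.
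\end{proof}

We recall some standard properties of the index \citep[see][Sect.\ 2]{nm11}. Consider maximizing $\Ex\sum_{n<\zeta}(R(X(n))-\lambda)$ over stopping times $0\le\zeta\le d$. The value is nonnegative, and is zero exactly when $\lambda^*(d,i)\le\lambda$. It is optimal to stop when the index first is at most $\lambda$. The index is nondecreasing in $d$.

Suppose project $b$ has the largest index, $\lambda$, with $d$ periods to go. Its \emph{block} consists of $\tau$ plays, where $\tau$ is the first $n\ge1$ such that $n=d$ or $\lambda^*(d-n,X_b(n))\le\lambda$. The other indices cannot increase meanwhile, so the AP rule is a succession of blocks, however it breaks ties. For any possibly randomized stopping time $\zeta$ of the project concerned,
\begin{equation}
\label{eq:facts}
\Ex\Big[\sum_{\zeta\le n<\tau}(\mu_b-\lambda)\Big]\ge0,\qquad
\Ex\Big[\sum_{n<\zeta\wedge d}(\mu_m-\lambda)\Big]\le0\quad(m\ne b).
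\end{equation}
The first inequality holds because what remains of a block is an optimal stopping rule at charge $\lambda$.

\subsection{A deadline game}
The AP index is exactly the right priority in the following auxiliary problem, which is of the terminating type studied by \citet{dtw03}. Each project has a hidden deadline $D_m$, uniform on $\{1,\ldots,d\}$ and independent of everything else. The game ends when some project $m$ is played for the $D_m$th time, and the cost is then $d\Delta_m$.

Let $\pi$ be a policy that plays forever, and let $N_m(t)$ count its plays of $m$ before time $t$. Its expected cost is
\[
Q_d(\pi)\triangleq\Ex\Big[\sum_{t\ge0}q_t\Delta_{m(t)}\Big],\qquad
q_t\triangleq\one\{N_{m(t)}(t)<d\}\prod_{m\ne m(t)}\Big(1-\frac{N_m(t)}d\Big)^+ ,
\]
and we set $Q_0\triangleq0$. Given the sequence of plays, $q_t/d$ is the probability of ending at $t$. Hence, on every path,
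\begin{equation}
\label{eq:tail}
\sum_{t\ge k}q_t=d\prod_m\big(1-N_m(k)/d\big)^+ .
\end{equation}

We regard the outcomes of each project as drawn in advance. After a block on $b$, let $\pi'$ be the sequence of plays of $\pi$ with the first $\tau$ plays of $b$ deleted. This is a valid continuation policy, because the deleted outcomes are already known. The next proof adapts the interchange argument of \citet{gj74}.

\begin{lemma}
\label{lma:swap}
Let $\mathcal H$ be the history at the end of the block, and evaluate $Q_{d-\tau}(\pi')$ conditionally on $\mathcal H$. Then
\[
Q_d(\pi)\ge\Ex\Big[\tau\Delta_b+\max\Big\{\frac{d-\tau}{d}\,Q_{d-\tau}(\pi'),\ (d-\tau)\,\Ex[\mu^*-\lambda\mid\mathcal H]\Big\}\Big].
\]
\end{lemma}
\begin{proof}
Let $\widetilde\pi$ play the block and then $\pi'$. With the same outcomes and deadlines, $\pi$ and $\widetilde\pi$ end on the same project, unless $D_b\le\tau$ and $\pi$ ends on some $m\ne b$. In that case $\widetilde\pi$ ends on $b$.

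Ignoring $D_m$, let $\zeta_m$ count the plays of $m$ by $\pi$ before another project reaches its deadline. Given the other projects' outcomes and deadlines, $\zeta_m$ is a stopping time of project $m$. Writing $\mu_b-\mu_m=(\mu_b-\lambda)+(\lambda-\mu_m)$ and averaging over the relevant deadline gives
\[
Q_d(\pi)-Q_d(\widetilde\pi)=\Ex\Big[\sum_{\zeta_b\le n<\tau}(\mu_b-\lambda)\Big]
+\sum_{m\ne b}\Ex\Big[\one\{D_b\le\tau\}\sum_{n<\zeta_m\wedge d}(\lambda-\mu_m)\Big].
\]
This is nonnegative by (\ref{eq:facts}).

Under $\widetilde\pi$ the plays of the block have weight $1$. Each later play has at least $(d-\tau)/d$ times its weight in $Q_{d-\tau}(\pi')$, which gives the first term of the maximum.

The later weights sum to $d-\tau$ by (\ref{eq:tail}). At the end of the block, $b$ has index at most $\lambda$ for horizon $d-\tau$, and the other projects have index at most $\lambda$ for horizon $d$. The same conditioning, one project at a time, gives $\Ex[\sum_{t\ge\tau}q_t(\mu_{m(t)}-\lambda)\mid\mathcal H]\le0$. This gives the second term.
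\end{proof}

\subsection{Near-optimality of the opening}
\begin{theorem}
\label{the:open}
Let $s\ge1$ be an integer with $\alpha\triangleq s/T\le1/400$. If the AP rule for horizon $T$ is used in the first $s$ periods, then
\[
\Ex\Big[\sum_{t<s}\Delta_{m(t)}+\Reg^*\big(T-s,\bX(s)\big)\Big]\le(1+6\sqrt\alpha)\Reg^*(T)+\frac{3\sqrt T}{\alpha}.
\]
\end{theorem}
\begin{proof}
Let $t^*$ be the first time at or after $s$ at which a block ends. Let $b$ and $\lambda$ be the project and initial index of that block, and put $G\triangleq\{t^*>2s\}$. Follow the AP rule until $t^*$. Then stay with $b$ if $G$ occurs, and act optimally otherwise. It suffices to bound the regret $A$ of this policy.

\emph{Step 1: turning an optimal policy into a policy for the game.}
Put $u\triangleq\lceil\sqrt\alpha\,T\rceil$ and $T'\triangleq T-u$, so that $2s\le u\le2\sqrt\alpha\,T$. Let $\pi$ start with an optimal policy for horizon $T'$. Denote its plays by $m'(t)$, and their weights for $d=T$ by $q_t$. By (\ref{eq:tail}), the weight that remains is
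\[
W\triangleq T-\sum_{t<T'}q_t=\sum_{t<T'}(T/T'-q_t)>0 .
\]
The policy now draws $t<T'$ with probability $(T/T'-q_t)/W$, and plays $J\triangleq m'(t)$ forever. Averaging over the draw gives
\begin{equation}
\label{eq:s1}
Q_T(\pi)=(T/T')\Reg^*(T')\le(T/T')\Reg^*(T).
\end{equation}

\emph{Step 2: moving the blocks to the front.}
Let $\pi''$ be $\pi$ with all the plays that the AP rule makes before $t^*$ deleted. Multiply the inequality of Lemma \ref{lma:swap} by $d$ and apply it to the successive blocks. Use the second term of the maximum for the last block on $G$, and the first term in all other cases. Every block starts before time $s$, and $\mu^*-\lambda\ge\Delta_b-(\lambda-\mu_b)^+$. After dividing by $T$ we obtain
\begin{align}
Q_T(\pi)\ge{}&(1-2\alpha)\,\Ex\Big[\sum_{t<t^*}\Delta_{m(t)}+\one_G\,(T-t^*)\Delta_b+\one_{G^c}\,Q_{T-t^*}(\pi'')\Big]\notag\\
&-T\,\Ex\big[\one_G(\lambda-\mu_b)^+\big].\label{eq:s2}
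\end{align}

\emph{Step 3: returning to the finite horizon.}
Work on $G^c$, and put $d=T-t^*\ge T'$. For counts with $\sum_mN_m\le T'$,
\[
\prod_m\frac{1-N_m/d}{1-N_m/T}=\prod_m\Big(1-\frac{N_mt^*}{d(T-N_m)}\Big)\ge1-\frac{t^*}{u}\ge1-2\sqrt\alpha .
\]
Deleting plays only lowers the counts. Put $\gamma=(1-2\sqrt\alpha)d/T$. In $Q_d(\pi'')$, each retained play $t<T'$ therefore has weight at least $\gamma q_t$. By (\ref{eq:tail}), the final plays of $J$ have total weight at least $\gamma W$. After averaging over $J$, each retained term $\Delta_{m'(t)}$ has coefficient at least $\gamma T/T'$.

At least $T'-t^*$ of these plays are retained, and the first $T'-t^*$ of them form a policy starting from $\bX(t^*)$. Lemma \ref{lma:basic}(a) now gives
\begin{equation}
\label{eq:s3}
Q_d(\pi'')\ge\frac{\gamma T}{T'}\Reg^*\big(T'-t^*,\bX(t^*)\big)\ge(1-2\sqrt\alpha)\frac{T'-2s}{T'}\Reg^*\big(d,\bX(t^*)\big).
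\end{equation}

\emph{Step 4: long blocks.}
Condition on the history at time $s$, and suppose $t^*>s$. Then $\zeta=t^*-s$ is an optimal stopping time at charge $\lambda$. Equivalently, it minimizes
\[
\Ex\big[\zeta(\lambda-\mu_b)^++(T-s-\zeta)(\mu_b-\lambda)^+\big].
\]
By Lemma \ref{lma:test}, a $(T-s,\lambda)$-test makes this at most $2\sqrt T$. Since $\zeta>s$ on $G$, it follows that $\Ex[\one_G(\lambda-\mu_b)^+]\le2\sqrt T/s$.

Combining this with (\ref{eq:s1})--(\ref{eq:s3}) and multiplying by $T'/T$ yields
\[
(1-2\alpha)(1-2\sqrt\alpha)(1-2\sqrt\alpha-2\alpha)\,A\le\Reg^*(T)+2\sqrt T/\alpha .
\]
The factor on the left is at least $1-4.2\sqrt\alpha\ge0.79$, which proves the claim.
\end{proof}

\section{The closing policy}
\label{s:close}
This section proves an additive guarantee in terms of the quantity $S(\bi)$ of Lemma \ref{lma:basic}. Within the section, $T$ denotes the horizon of the closing policy.

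\begin{theorem}
\label{the:close}
For each $0<\eta\le1$ there is a constant $C'(\eta)$ such that, from any state $\bi$, some policy $\pi$ satisfies
\[
\Reg^\pi(T,\bi)\le\Reg^*(T,\bi)+\eta\,T\,S(\bi)+C'(\eta)\sqrt T .
\]
It can be computed in time $C'(\eta)$ times a fixed polynomial in the input size.
\end{theorem}

We may assume that $T$ exceeds any threshold depending only on $\eta$, since the last term covers smaller horizons. We may also schedule more than $T$ plays, since cutting the schedule at $T$ only lowers its regret.

\subsection{Reduction to a search with revelations}
\label{s:red}
First play a project $b$ of largest posterior mean $n_1=\lceil\eta T/2\rceil$ times, at regret $n_1S(\bi)$. Let $z$ be its new posterior mean. From now on treat $b$ as a \emph{standard project} with known reward $z$.

A policy that ignores the later outcomes of $b$ has the same expected reward under this replacement. The optimal reward falls on average by at most $T\,\Ex|\mu_b-z|\le T/(2\sqrt{n_1})$. Given the observations, put
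\[
S_z\triangleq\Ex\big[\max_{m\ne b}(\mu_m-z)^+\big].
\]
By Jensen's inequality, the mean of $S_z$ is at most $S(\bi)$. In view of Lemma \ref{lma:basic}(b), and after renaming $\eta/2$ as $\eta$, it suffices to prove the theorem with a standard project and with $S_z$ in place of $S(\bi)$. Henceforth $m$ ranges over the other projects, which form the \emph{pool}.

Let $\bar\mu_m$ be the posterior mean that $m$ would have after $T$ more plays. Its law can be computed from the input. Within the horizon we may regard $\bar\mu_m$ as the mean reward of $m$. Fix an integer $K\ge2$, and define
\[
w\triangleq\frac{\Ex[\max_m(\bar\mu_m-z)^+]}{K-1}+\frac1{\lfloor\sqrt T\rfloor},\qquad
\nu_m\triangleq\Big\lceil\frac{(\bar\mu_m-z)^+}{w}\Big\rceil,\qquad r_m(i)\triangleq\frac{R_m(i)-z}{w}.
\]
Then $\Ex[\max_m\nu_m]\le K$ and $w\le S_z/(K-1)+2/\sqrt T$. We use the constants
\[
\Lambda\triangleq K^3,\qquad L\triangleq\Lambda^3,\qquad\delta\triangleq L^{-3},\qquad N\triangleq L^4,
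\]
and a rational $0<\rho\le\delta/3$ that is sufficiently small in terms of $K$. We take $T$ so large that $(\Lambda+\sqrt T+1)/T\le\rho$. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $\rho\to0$ with $K$ fixed, uniformly over instances.

We need one elementary bound. If the $\xi_m\ge0$ are independent, $\Ex[\max_m\xi_m]\le k$, and $y\ge2k>0$, then
\begin{equation}
\label{eq:tails}
\sum_m\Ex\big[\xi_m\one\{\xi_m\ge y\}\big]\le2k .
\end{equation}
Indeed, for each $m$, all the other variables are below $y$ with probability at least $1/2$.

Let $x$ list the projects in the pool and their states. Measure rewards on the scale of the $r_m$, and suppose the standard project pays an integer \emph{level} $\ell\ge0$. Let $T\,U(\ell,d,x)$ be the largest expected total of rewards minus $\ell$ over $d$ periods. Plays of the standard project can be postponed to the end, so for $d\ge1$,
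\begin{equation}
\label{eq:bell}
U(\ell,d,x)=\max\Big\{0,\ \max_m\Big[\frac{r_m(x_m)-\ell}{T}+\Ex\,U(\ell,d-1,x')\Big]\Big\},
\end{equation}
where $x'$ results from playing $m$. Put $\varphi_m(\ell)\triangleq\Ex[(\nu_m-\ell)^+\mid x_m]$, and write $x-m$ for the pool without $m$.

\begin{lemma}
\label{lma:U}
$U$ is nonincreasing in $\ell$, and a free observation cannot lower its expectation. Moreover:
\begin{itemize}
\item[\textup{(a)}] $0\le U(\ell,d,x)-U(\ell,d',x)\le\frac{d-d'}T\,\Ex[\max_m(\nu_m-\ell)^+\mid x]$ for $0\le d'\le d$;
\item[\textup{(b)}] $0\le U(\ell,d,x)-U(\ell,d,x-m)\le\varphi_m(\ell)$;
\item[\textup{(c)}] $U(\ell,d,x)\le\Ex\big[\frac dT(\nu_m-\ell)^++U(\ell\vee\nu_m,d,x-m)\mid x\big]$.
\end{itemize}
\end{lemma}
\begin{proof}
The first two claims and the lower bounds are immediate. For (a), drop the last $d-d'$ plays. For (b), simulate project $m$ and play the standard project in its place. For (c), disclose $\bar\mu_m$, after which $m$ is no better than a standard project of level $\nu_m$.
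\end{proof}

To \emph{reveal} $m$ is to learn $\bar\mu_m$ instantly and remove $m$ from the pool. Revelations are a device, to be replaced by tests in Section \ref{s:tests}. A project is \emph{ripe} at level $\ell$ if $\varphi_m(\ell)>\rho$, or if the closing policy has played it at least $\rho T$ times. Raising the level makes no project ripe.

The search has a \emph{preliminary stage}, starting at level $0$. While some project $m$ is ripe, reveal it and replace $\ell$ by $\ell\vee\nu_m$. If the stage ends at $(\ell_0,x_0)$, Lemma \ref{lma:U}(c) gives
\begin{equation}
\label{eq:prelim}
U(0,T,x)\le\Ex[\ell_0+U(\ell_0,T,x_0)].
\end{equation}
The projects in $x_0$ have not been observed in this stage. In Sections \ref{s:upper}--\ref{s:exec} we condition on the stage and measure levels from $\ell_0$, replacing $r_m$ by $r_m-\ell_0$ and $\nu_m$ by $(\nu_m-\ell_0)^+$. Thus the level is $0$, no project is ripe, and still $\Ex[\max_m\nu_m]\le K$.

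\subsection{An upper bound with boundedly many rounds}
\label{s:upper}
An \emph{operation} at level $\ell<\Lambda$ plays an unripe project once, and then reveals it if it has become ripe. A revealed value $\nu_m>\ell$ is a \emph{success}. Given the state before the operation, define its time, cost, gain and hazards by
\begin{gather*}
\theta\triangleq1/T,\qquad c\triangleq(\ell-r_m)^+/T,\qquad g\triangleq\Ex\big[(\nu_m-\ell)^+\one\{\text{revealed}\}\big],\\
h_j\triangleq\Pb(\text{revealed},\ \nu_m\wedge\Lambda=j),\qquad \ell<j\le\Lambda .
\end{gather*}
Then $h\triangleq\sum_jh_j\le g\le\rho$. Also $c\le(\Lambda+\sqrt T+1)/T$, so the \emph{size} $\theta+c+g$ is at most $3\rho\le\delta$.

Consider the following auxiliary process, started at $(0,T,x_0)$. A \emph{round} at level $\ell$ repeatedly operates on a project attaining the maximum in (\ref{eq:bell}), lowering $d$ by one each time and \emph{ignoring the revealed values}. It ends when its total size reaches $\delta$ or when $U(\ell,d,x)=0$. The next level is then drawn at random. It is $j>\ell$ with probability equal to the round's total of $h_j$, and is $\ell$ otherwise. The process stops at level $\Lambda$ or after $N$ rounds.

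The possible level histories form a tree $\mathcal T$. Its nodes $a$ are the nondecreasing words of length less than $N$ over $\{0,\ldots,\Lambda-1\}$. The level $\ell_a$ is the last letter of $a$, or $0$ at the root. The tree depends only on $K$.

Run a round at every node, giving each child a copy of its parent's final $(d,x)$ and using fresh randomness. The totals $(\theta_a,c_a,g_a,(h_{a,j})_j)$ at all nodes form a random vector $\bs$, the \emph{signature}. It lies in the set $\mathcal B$ of nonnegative vectors with $\theta_a+c_a+g_a\le2\delta$ and $h_a\triangleq\sum_jh_{a,j}\le2\delta$. Define the polynomial
\[
f(\bs)\triangleq\sum_{a\in\mathcal T}P_a\big[(1-t_a)g_a-c_a\big].
\]
Here $t_a$ is the sum of $\theta_{a'}$ over the strict ancestors $a'$ of $a$. The weight $P_a$ is the product, over those ancestors, of $1-h_{a'}$ where the level stays and $h_{a',j}$ where it rises to $j$.

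\begin{lemma}
\label{lma:upper}
$U(0,T,x_0)\le\Ex[f(\bs)]+14$.
\end{lemma}
\begin{proof}
Let $\Psi\triangleq\sum_m\varphi_m(\Lambda)$, summed over the pool. Initially $\Psi\le2K$, by (\ref{eq:tails}). Each summand is a supermartingale in $[0,\rho]$. Only one summand moves at a time, so products of distinct summands are also supermartingales. At any stopping time of the process, therefore,
\begin{equation}
\label{eq:psi}
\Ex[\Psi]\le2K\le\Lambda,\qquad\Ex[\Psi^2]\le4K^2+2K\rho\le9K^2 .
\end{equation}
The expectation in Lemma \ref{lma:U}(a) is at most $\Phi\triangleq\Lambda+\Psi$, and at level $\Lambda$ it is at most $\Psi$.

\emph{One round.} Consider a round at level $\ell$ with initial horizon $d$ and $\tau$ operations. Write $x^k$ for the pool after $k$ operations, $\Ex_k$ for conditional expectation at that point, and $u_k=U(\ell,d-k,x^k)$. Suppose the next operation uses project $m$. We have $r_m-\ell\le\varphi_m(\ell)\le\rho$. Hence (\ref{eq:bell}) and Lemma \ref{lma:U}(c) give
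\begin{align}
u_k\le{}&\frac\rho T-c_k+\frac dT\,g_k+\Ex_k[u_{k+1}]\notag\\
&+\sum_jh_{k,j}\big[U(j,d-k-1,x^k-m)-U(\ell,d-k-1,x^k-m)\big].\label{eq:step}
\end{align}
We compare the two values in the bracket with values at the end of the round.

Put $d_*=\lceil(d-2\delta T)^+\rceil\le d-\tau$. By Lemma \ref{lma:U}(b), an operation lowers the expectation of $U(j,d_*,\cdot)$ by at most its gain. Hence
\[
U(j,d-k-1,x^k-m)\le U(j,d_*,x^k)+2\delta\Phi_k\le\Ex_k\,U(j,d-\tau,x^\tau)+2\delta+2\delta\Phi_k .
\]
Also $u_k\ge\Ex_k[u_{k+1}]-c_k$ by (\ref{eq:bell}), so
\[
U(\ell,d-k-1,x^k-m)\ge u_k-\rho-\Phi_k/T\ge\Ex_k[u_\tau]-2\delta-\rho-\Phi_k/T .
\]
The bracket in (\ref{eq:step}) is thus at most $\Ex_k[U(j,d-\tau,x^\tau)-u_\tau]+8\delta\Phi_k$.

The hazards of a round total at most $2\delta$, and $\Phi$ is a nonnegative supermartingale. Optional sampling at a randomized time gives $\Ex[\sum_{k,j}h_{k,j}\Phi_k]\le2\delta\Phi_0$. Now sum (\ref{eq:step}) over $k$, and write $\theta,c,g$ for the round's totals. With $U^+$ the value of $U$ after the next level is drawn,
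\[
u_0\le\Ex\big[\rho\theta-c+(d/T)g+U^+\big]+16\delta^2\Phi_0 .
\]

\emph{All rounds.} Let $U^{\rm end}$ be the value of $U$ when the process stops. Since $\rho+32N\delta^2\Lambda\le2$, iteration gives
\begin{equation}
\label{eq:all}
0\le U(0,T,x_0)\le\Ex[f(\bs)]+\Ex[U^{\rm end}]+2 .
\end{equation}

The gain of an operation is $\sum_j(j-\ell)h_j$ plus the expected decrease of $\Psi$. So the expected total gain of the process is at most $2\Lambda$. Since $\Ex[U^{\rm end}]\le2\Lambda$, (\ref{eq:all}) bounds its expected total cost by $4\Lambda+2$. Its expected total size is thus at most $7\Lambda$.

The process reaches level $\Lambda$ with probability at most $\sum_m\Pb(\nu_m\ge\Lambda)\le2K/\Lambda$, by (\ref{eq:tails}), and then $U^{\rm end}\le\Psi$. If it ends below $\Lambda$ with $U^{\rm end}>0$, every round either raised the level or had size at least $\delta$. The total size is then at least $(N-\Lambda)\delta\ge L/2$, an event of probability at most $14/\Lambda^2$. By (\ref{eq:psi}) and the Cauchy--Schwarz inequality,
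\[
\Ex[U^{\rm end}]\le3K\sqrt{2K/\Lambda}+2\Lambda\sqrt{14}/\Lambda<12 .\qedhere
\]
\end{proof}

\subsection{Computing a plan}
\label{s:plan}
In the auxiliary process, the treatment of one project depends on the states of all the others. We now remove this dependence.

A \emph{plan} specifies, for each project, node and state of that project, the probability of operating on it again at that node. To \emph{run a project along $a$} is to apply these rules, at the nodes' levels, at the successive nodes from the root to $a$. The plan's \emph{mean signature} has, as its coordinates at $a$, the expected totals incurred at $a$ when all projects are run along $a$.

Mean signatures form a polytope described by the usual flow equations. The variables are the probabilities of operating and of stopping in each state at each node. The mass that stops at a node is the initial mass at each of its children. Let $\mathcal K$ be this polytope enlarged by allowing arbitrary increases of the cost coordinates.

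\begin{lemma}
\label{lma:plan}
Suppose $\rho$ is small enough in terms of $K$. One can compute a plan whose mean signature $\bar\bs$ has $\theta_a+c_a+g_a\le3\delta$ and $h_a\le3\delta$ at each node, and satisfies $f(\bar\bs)\ge\Ex[f(\bs)]-3$. This requires a number of polynomial-size linear programs that depends only on $K$.
\end{lemma}
\begin{proof}
Distances are in the maximum norm. Choose a rational $\kappa>0$ so small that nonnegative vectors within $2\kappa$ of $\mathcal B$ satisfy the $3\delta$ bounds, and that among these vectors $f$ varies by at most $1$ over distance $2\kappa$. Partition $\mathcal B$ into finitely many convex cells of diameter at most $\kappa$, each with a rational representative.

By linear programming, find the representative of largest $f$ among those within $2\kappa$ of $\mathcal K$, and return a plan that witnesses this. Since $f$ is nonincreasing in the costs, $f(\bar\bs)$ is at least the value of that representative minus $1$.

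Because $f$ is bounded on $\mathcal B$, there is $p_0>0$, depending only on $K$, such that some cell has probability at least $p_0$ and a representative of value at least $\Ex[f(\bs)]-2$. Let $E$ be the event that $\bs$ lies in this cell. It suffices to show that $\Ex[\bs\mid E]$ is within $\kappa$ of $\mathcal K$.

If not, there is a vector $\mathbf p$ with $\|\mathbf p\|_1=1$ and
\begin{equation}
\label{eq:sep}
\mathbf p\cdot\Ex[\bs\mid E]>\sup_{\mathbf y\in\mathcal K}\mathbf p\cdot\mathbf y+\kappa .
\end{equation}
Its cost coordinates are nonpositive, since the supremum is finite. Let $v_{m,a}(i)$ be the largest expected $\mathbf p$-weighted total that project $m$ can contribute at $a$ and its descendants, starting from an unripe state $i$. It is zero for a removed project. If $\mathbf o$ denotes the vector of an operation and $i'$ the resulting state, then
\begin{equation}
\label{eq:v}
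v_{m,a}(i)=\max\Big\{\sum_{a'\text{ child of }a}v_{m,a'}(i),\ \mathbf p_a\cdot\mathbf o+\Ex\,v_{m,a}(i')\Big\}.
\end{equation}
An unripe project contributes at most $2\rho$ in expectation to any time, gain or hazard coordinate. Hence $0\le v_{m,a}\le2\rho$.

Let $V_a$ be the value of $\sum_mv_{m,a}$ at the start of the auxiliary round at $a$. Then $V_{\rm root}$ is the supremum in (\ref{eq:sep}), so $V_{\rm root}\le1$. Let $B_a$ be the sum of the martingale differences $v_{m,a}(i')-\Ex\,v_{m,a}(i')$ over the operations of that round. By (\ref{eq:v}), on every path,
\[
\mathbf p_a\cdot\bs_a+\sum_{a'\text{ child of }a}V_{a'}\le V_a+B_a .
\]
Summing over the tree gives $\mathbf p\cdot\bs\le V_{\rm root}+\sum_aB_a$. Summing along a branch gives $\Ex[V_a]\le2$.

The function $\chi(v)=v(4\rho-v)$ is nondecreasing and $4\rho$-Lipschitz on $[0,2\rho]$. For an operation that moves $v_{m,a}$ from $v$ to $v'$, (\ref{eq:v}) implies
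\[
\operatorname{Var}(v')=\chi(\Ex v')-\Ex\chi(v')\le\chi(v)-\Ex\chi(v')+4\rho\,|\mathbf p_a\cdot\mathbf o| .
\]
Telescoping over the round, $\Ex[B_a^2]\le4\rho(\Ex[V_a]+2\delta)\le12\rho$. Therefore
\[
\mathbf p\cdot\Ex[\bs\mid E]\le V_{\rm root}+|\mathcal T|\sqrt{12\rho/p_0},
\]
which contradicts (\ref{eq:sep}) for small $\rho$.
\end{proof}

\subsection{Executing the plan}
\label{s:exec}
Start at the root. At node $a$, apply the rule of every project in the pool, one after another, at level $\ell_a$. Then proceed as follows.
\begin{itemize}
\item If there was no success, move to the child of the same level.
\item If there was exactly one success, with value $\nu$, raise the level to $\nu$. Move to the corresponding child if $\nu<\Lambda$, and stop otherwise.
\item If there were several successes, ignore them and stop.
\end{itemize}
Stop in any case after $N$ rounds. Let $\tau$ be the number of plays, $r^t$ their expected rewards on our scale, and $\ell^{\rm end}$ the final level. The search is cut off after $T$ plays, and any remaining periods earn $\ell^{\rm end}$. The average reward is thus
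\[
Z\triangleq\frac1T\Big[\sum_{t<\tau\wedge T}r^t+(T-\tau)^+\ell^{\rm end}\Big].
\]

\begin{lemma}
\label{lma:exec}
If $\rho$ is small enough in terms of $K$, then $\Ex[Z]\ge U(0,T,x_0)-O(1)$.
\end{lemma}
\begin{proof}
All coordinates in this proof refer to $\bar\bs$. We have $r^t\le\ell^{\rm end}+\rho$ and $\Ex[\tau]\le T\sum_a\theta_a$. Replacing $\tau\wedge T$ by $\tau$, and $(T-\tau)^+$ by $T-\tau$, therefore increases $\Ex[Z]$ by at most $o(1)$. By summation by parts, the resulting expression is at least
\begin{equation}
\label{eq:parts}
\sum_{a\text{ visited}}\big[(1-\hat t_a)\cdot(\text{rise of the level at }a)-(\text{cost incurred at }a)\big],
\end{equation}
where $T\hat t_a$ is the number of plays made by the end of round $a$.

Fix $a$, and run all projects along $a$. These runs are independent. Each contains at most one success, which occurs with probability $p_m\le\varphi_m(0)\le\rho$. We use the inequality of \citet{lc60} in the following form. A sum of independent vectors, the $m$th being a coordinate unit vector with probability $p_m$ and zero otherwise, is within total variation $\sum_mp_m^2$ of a vector of independent Poisson variables with the same means. Here $\sum_mp_m^2\le3L\rho$.

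Hence, for each $m$, the other projects produce the pattern of successes leading to $a$ with probability $\widetilde P_a+o(1)$. The weight $\widetilde P_a$ is defined as $P_a$ was, with $e^{-h_{a'}}$ in place of $1-h_{a'}$ and $h_{a',j}e^{-h_{a'}}$ in place of $h_{a',j}$. Requiring also that the others have no success at $a$ multiplies $\widetilde P_a$ by $e^{-h_a}$.

Each project uses time at most $2\rho$. So the total time of the others has variance at most $6L\rho$, and mean within $2\rho$ of $t_a+\theta_a$. Project $m$ contributes at $a$ only if it has had no earlier success, and its contribution is independent of the others. The expectation of (\ref{eq:parts}) is therefore
\[
\sum_a\widetilde P_a\big[e^{-h_a}(1-t_a-\theta_a)g_a-c_a\big]+o(1).
\]

A branch has at most $N$ rounds and $\Lambda$ rises, and $1\le e^{-h}/(1-h)\le e^{h^2}$ for $0\le h\le1/2$. Thus $\widetilde P_a=(1+O(\delta L))P_a$. Moreover $|1-t_a|\le3L$ and $\sum_aP_a(g_a+c_a)\le3L$. The last display is then $f(\bar\bs)+O(\delta L^3)+o(1)$. Since $\delta L^3=1$, Lemmas \ref{lma:upper} and \ref{lma:plan} complete the proof.
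\end{proof}

\subsection{Replacing revelations by tests}
\label{s:tests}
We return to the unshifted levels. Replace each revelation, including those of the preliminary stage, by an $(n_0,z)$-test, where $n_0\le T/2$ is chosen below. After testing $m$, draw $\widetilde\mu_m$ from the conditional law of $\bar\mu_m$, and report it as the revealed value.

Given the history before the test, $\widetilde\mu_m$ has the law of $\bar\mu_m$. The search never uses $m$ again. So the search has exactly the same law as with revelations.

When the search ends, play the project that set the final level, provided it passed its test. If it failed, or if the level is $0$, play the standard project. The schedule consists of $T$ ordinary plays together with the test plays.

\begin{proof}[Proof of Theorem \ref{the:close}]
\emph{The number of tests.} Let $\Gamma$ be the number of tests. We claim that $\Ex[\Gamma\mid\mu_m]\le C_1$ for every $m$, where $C_1$ depends only on $K$ and $\rho$. Condition on $F_m$ and on all outcomes and random draws of $m$. Project $m$ itself is tested at most once.

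In the preliminary stage, each test of another project raises the level by more than $\rho$ in expectation. These tests raise it by at most $K$ in expected total, so their expected number is at most $K/\rho$. Afterwards, at most $1/\rho$ tests are triggered by the number of plays. The expected number of tests of other projects triggered by $\varphi>\rho$ at node $a$ is at most $g_a/\rho$. So we may take $C_1=1+(K+1+3\delta|\mathcal T|)/\rho$.

\emph{Regret of the test plays.} Here $\mu^*$ includes the standard project, so
\[
0\le\mu^*-z\le2S_z+\sum_m(\mu_m-z-2S_z)^+ .
\]
The claim and (\ref{eq:tails}) give $\Ex[\Gamma(\mu^*-z)]\le4C_1S_z$. Write $\Delta_m=(\mu^*-z)+(z-\mu_m)$ and apply Lemma \ref{lma:test}. The test plays have expected regret at most
\[
4C_1n_0S_z+C_1(\sqrt{n_0}+1).
\]

\emph{Error of the reported values.} Put $\hat\mu_m=\bar\mu_m$ if the test of $m$ passes, and $\hat\mu_m=z$ otherwise. Let $\bar Y$ be the average of the next $n_0$ outcomes of $m$ from the start of the test. Given the history before the test, Jensen's inequality and Lemma \ref{lma:test} yield
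\[
\Ex[(\widetilde\mu_m-\hat\mu_m)^+]\le\Ex[(\mu_m-z)^+\one\{\text{fail}\}]+2\,\Ex|\mu_m-\bar Y|\le2/\sqrt{n_0}.
\]
Summing over tests, the final choice loses at most $2C_1T/\sqrt{n_0}$ against its reported value. Rounding that value up to a level accounts for at most $wT$ more.

\emph{Conclusion.} The optimal reward is $Tz+wT\,U(0,T,x)$. By (\ref{eq:prelim}) and Lemma \ref{lma:exec}, the regret of the schedule exceeds the optimal regret by at most
\[
O(wT)+4C_1n_0S_z+C_1(\sqrt{n_0}+1)+2C_1T/\sqrt{n_0}.
\]
Choose $K$ so that the first term is at most $\eta TS_z/2+O(\sqrt T)$. This fixes $\rho$ and $C_1$. Then $n_0=\lceil\eta T/(8C_1)\rceil$ gives the stated bound.

The laws of the $\bar\mu_m$, the unit $w$ and the vectors of all operations follow from the input by finite recursions on numbers of polynomial length. The remaining work consists of the linear programs of Lemma \ref{lma:plan} and of draws from explicit rational distributions.
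\end{proof}

\section{The complete policy}
\label{s:whole}
Table \ref{tab:policy} assembles the two parts. For $T<2/\alpha_0$, any policy may be used instead.

\begin{table}[htb]
\caption{The index-opening policy with accuracy $\varepsilon$.}
\label{tab:policy}
\begin{center}
\fbox{\begin{minipage}{4.5in}
\textbf{Parameters:} $\alpha_0:=(\varepsilon/20)^2$; \ $s:=\lfloor\alpha_0T\rfloor$; \ $\eta:=\varepsilon\alpha_0/8$.

\smallskip
\textbf{Opening:} for $t<s$, play a project of largest index $\lambda^*(T-t,\cdot)$.

\smallskip
\textbf{Closing} (horizon $T-s$, accuracy $\eta$, cut off at time $T$):
\begin{enumerate}
\item Sample a project of largest posterior mean, and make it the standard project.
\item Test ripe projects, raising the level, until none is ripe.
\item Compute a plan by Lemma \ref{lma:plan}.
\item Execute the plan, testing projects as they become ripe.
\item Play the project that set the final level if there is one and it passed its test. Otherwise play the standard project.
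\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

\begin{proof}[Proof of Theorem \ref{the:main}]
The additive term covers $T<2/\alpha_0$. Otherwise $\alpha_0/2\le s/T\le\alpha_0\le1/400$. By Theorem \ref{the:open}, the regret of the opening plus $\Ex[\Reg^*(T-s,\bX(s))]$ is at most
\[
A\triangleq(1+\varepsilon/2)\Reg^*(T)+6\sqrt T/\alpha_0 .
\]
In particular, the opening has regret at most $A$. Lemma \ref{lma:basic}(b) then gives $\Ex[S(\bX(s))]\le A/s$. Applying Theorem \ref{the:close} at $\bX(s)$,
\[
\Reg^\pi(T)\le A+\eta TA/s+C'(\eta)\sqrt T\le(1+\varepsilon/4)A+C'(\eta)\sqrt T .
\]
Since $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$, this proves (\ref{eq:main}).

The indices are computed by the algorithm of \citet{nm11}. Its intermediate values are expected totals over at most $T$ steps and their ratios, so they have polynomial length. Theorem \ref{the:close} bounds the remaining work.
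\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is immediate. For (b), put $\varepsilon'=\varepsilon/28$. If $M\ge(2C(\varepsilon')/\varepsilon)^2$, use Theorem \ref{the:main} with $\varepsilon'$, together with $\Reg^*(T)\le14\sqrt{MT}$. Otherwise $M$ is bounded in terms of $\varepsilon$, and dynamic programming finds an optimal policy in polynomial time.
\end{proof}

\section{Conclusions}
\label{s:concl}
For independent priors and finitely many reward values in $[0,1]$, the optimal Bayes regret can be matched in polynomial time within a factor $1+\varepsilon$ and an additive term $C(\varepsilon)\sqrt T$, whatever the number of projects. The classic finite-horizon index makes this possible. Used for a small fraction of the horizon, it gives up little, and it brings the remaining value of information down to the scale of the regret plus $\sqrt T$. At that scale an additive approximation suffices.

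Two limitations remain. First, the constants in the closing policy are far too large for practical use, so the result concerns complexity, and no computational study is reported. Second, the bound gives no $1+\varepsilon$ guarantee when $\Reg^*(T)=O(\sqrt T)$. Both parts of the proof treat a project sampled for a fixed fraction of the horizon as known. Removing the additive term would require accounting for what is still learned about such projects.

\end{document}
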